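# Sharp Contraction Thresholds for 2-generalized and N-generalized Hybrid Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Liang and Liu proved strong convergence of a projection scheme for a split equilibrium problem and a 2-generalized hybrid mapping. In this paper we measure how much this hypothesis on the mapping covers and how far it can be relaxed. In a real Hilbert space of dimension at least two, all self-mappings satisfying $\|Sx-p\|\le q\|x-p\|$ for a fixed point $p$ are $N$-generalized hybrid if and only if $(1+q)(1+q^N)\le2$. For $N=2$ the threshold is the root $0.5436\ldots$ of $q+q^2+q^3=1$. We also find the exact thresholds for the real line and for the class of all normed spaces. Above the thresholds there are polynomial counterexamples, so the classes increase strictly with $N$. In Hilbert spaces, every strongly quasi-nonexpansive mapping with a global linear error bound is shown to be $N$-generalized hybrid for some $N$. The scheme converges for every $N$. However, already for $N=2$ in the plane, no deterministic method converges for all such mappings when each value of $S$ is rounded, however finely.

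*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Keywords.* 2-generalized hybrid mapping; quasi-contraction; sharp constant; split equilibrium problem; lower bound.

## 1. Introduction

Let $C_1,C_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1,H_2$, and let $A:H_1\to H_2$ be bounded and linear. For $F_i:C_i\times C_i\to\mathbb R$, write $EP(F_i)$ for the set of $x\in C_i$ with $F_i(x,y)\ge0$ for all $y\in C_i$. The split equilibrium problem asks for a point of
$$\Omega=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$
Zhao, Liang and Liu [1, Theorem 3.2] combined Cesàro means with the shrinking projection method [2] to approximate a point of $\Theta=F(S)\cap\Omega$. Here $F(S)$ is the fixed point set of a 2-generalized hybrid mapping $S$.

Let $C$ be a nonempty subset of a real normed space, $N\ge1$ and $0<q<1$. We call $S:C\to C$:

(i) *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(S)$;

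(ii) a *$q$-quasi-contraction* if some $p\in C$ satisfies $\|Sx-p\|\le q\|x-p\|$ for all $x\in C$;

(iii) *$N$-generalized hybrid* if there are real numbers $a_k,b_k$ with $\sum a_k=\sum b_k=1$ such that
$$\sum_{k=0}^Na_k\|S^kx-Sy\|^2\le\sum_{k=0}^Nb_k\|S^kx-y\|^2,\qquad\forall x,y\in C;\tag{1}$$

(iv) *normally $N$-generalized hybrid* if (1) holds with $\sum a_k=1\ge\sum b_k$;

(v) *$q$-Fejér* if $C$ is a closed convex subset of a Hilbert space, $F(S)\neq\emptyset$, and
$$\|Sx-p\|^2\le\|x-p\|^2-(1-q^2)\,d(x,F(S))^2,\qquad\forall x\in C,\ p\in F(S).\tag{2}$$

The *order* of $S$ is the least $N$ for which (iii) holds, and is infinite if there is none. Condition (iii) then holds for all larger $N$ as well.

When $F(S)$ is a singleton, (2) reduces to (ii). Condition (2) holds for some $q$ whenever there are $\mu,\nu>0$ with
$$\|Sx-p\|^2\le\|x-p\|^2-\nu\|x-Sx\|^2,\qquad \|x-Sx\|\ge\mu\, d(x,F(S))$$
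for all $x\in C$ and $p\in F(S)$. These are the strongly quasi-nonexpansive mappings with a global linear error bound (see [3, 4]). They include the subgradient projectors of Lipschitz convex functions with a global linear error bound, which need not be continuous.

The case $N=1$ of (iii), that of generalized hybrid mappings, is due to Kocourek, Takahashi and Yao [5]. The higher orders go back to Maruyama, Takahashi and Yao [6], and (iv) to Kondo and Takahashi [7].

The closest earlier work is that of Hojo, Takahashi and Termwuttipong [8], whose two examples separate the orders one and two. We know of no earlier sharp measurement of the gap between these classes.

We provide one for every $N$. For $c>0$, let $q_N(c)$ be the unique root in $(0,1)$ of
$$(t^{-1}-1)(t^{-N}-1)=c.\tag{3}$$
It increases strictly with $N$ and tends to $1$. Our main result, Theorem 3.1, says that all $q$-quasi-contractions are $N$-generalized hybrid exactly when $q\le q_N(c)$. Here $c=1$ on the line, $c=2$ in Hilbert spaces of dimension at least two, and $c=4$ for the class of all normed spaces. For $c=2$, passing from generalized hybrid to 2-generalized hybrid mappings therefore raises the threshold from $\sqrt2-1$ to $0.5436\ldots$, and no further.

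Theorem 3.3 treats $q$-Fejér mappings with arbitrary fixed point sets and determines their largest order asymptotically as $q\to1$. Theorem 3.4 extends the convergence theorem of [1] to all orders, by a direct adaptation of its proof. Theorem 3.5 shows that deterministic methods for order $N$ need $N$-fold compositions of $S$ free of intermediate rounding. Finally, we show that the classical mapping $\frac23x\sin\frac1x$ has order exactly three, so it lies just outside the scope of [1].

## 2. Preliminaries and lemmas

For a real Hilbert space $H\ne\{0\}$, put $c_H=\min\{\dim H,2\}$. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$. A quasi-nonexpansive self-mapping of a closed convex subset of $H$ has a closed convex fixed point set [9].

The first lemma is the Clauser–Horne–Shimony–Holt inequality on the line, and Tsirelson's inequality in higher dimensions.

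**Lemma 2.1** ([10, 11]). *If $u,u',v,v'\in H$, $\|u\|,\|u'\|\le r$ and $\|v\|,\|v'\|\le s$, then*
$$\langle u,v\rangle+\langle u,v'\rangle+\langle u',v\rangle-\langle u',v'\rangle\le2\sqrt{c_H}\,rs.$$

*Proof.* The left side is at most $r(\|v+v'\|+\|v-v'\|)$. By the parallelogram law, the bracket is at most $2\sqrt2s$. On the line it equals $2\max\{|v|,|v'|\}$. □

**Lemma 2.2.** *Let $q,\rho\in(0,1)$ satisfy $(1-q)(1-\rho)=c_Hq\rho$, and let $K\subset H$ be nonempty, closed and convex. Suppose that $x,z,y,w\in H$ satisfy, for all $p\in K$,*
$$\begin{aligned}\|z-p\|^2&\le\|x-p\|^2-(1-\rho^2)\,d(x,K)^2,\\ \|w-p\|^2&\le\|y-p\|^2-(1-q^2)\,d(y,K)^2.\end{aligned}\tag{4}$$
*Then*
$$(q+\rho+q\rho)\|z-w\|^2-\rho\|x-w\|^2\le q\|z-y\|^2+q\rho\|x-y\|^2.\tag{5}$$

*Proof.* Put $c=c_H$ and $\kappa=q+\rho+q\rho$. Then
$$\kappa=1+(2-c)q\rho\ge1,\qquad 1+\kappa=(1+q)(1+\rho).$$
Let $p_1=P_Kx$, $p_2=P_Ky$, $s=d(x,K)$ and $t=d(y,K)$. Set
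$$u=\rho(x-p_1),\quad u'=z-p_1,\quad v=q(y-p_2),\quad v'=w-p_2.$$
By (4), $\|u\|,\|u'\|\le\rho s$ and $\|v\|,\|v'\|\le qt$.

Let $\Phi$ be the right side of (5) minus the left side. Apply the identity
$$\|\xi-\eta\|^2=\|\xi-p_2\|^2+\|\eta-p_1\|^2-\|p_1-p_2\|^2-2\langle\xi-p_1,\eta-p_2\rangle$$
for $\xi\in\{x,z\}$ and $\eta\in\{y,w\}$. This gives
$$\Phi=\rho(1+q)\big(\|x-p_2\|^2-\|z-p_2\|^2\big)+q(1+\rho)\big(\|y-p_1\|^2-\|w-p_1\|^2\big)-2B,$$
where $B=\langle u,v\rangle+\langle u,v'\rangle+\langle u',v\rangle-\kappa\langle u',v'\rangle$. By Lemma 2.1,
$$B\le(2\sqrt c+\kappa-1)q\rho st=\sqrt c\,(1+\kappa)q\rho st.$$
The equality holds because either $c=1$ or $\kappa=1$. Using (4) again, we get
$$\Phi\ge(1+\kappa)\big[\rho(1-\rho)s^2+q(1-q)t^2-2\sqrt c\,q\rho st\big].$$
The bracket is a perfect square, since $\rho(1-\rho)q(1-q)=cq^2\rho^2$. □

The next lemma uses only the triangle inequality, as does the familiar proof that contractions with constant below $1/3$ are Chatterjea mappings.

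**Lemma 2.3.** *Let $q,\rho\in(0,1)$ satisfy $(1-q)(1-\rho)=4q\rho$, and put $\mu=\rho(1+q)$, $\nu=q(1+\rho)$. If $\|z\|\le\rho\|x\|$ and $\|w\|\le q\|y\|$ in a normed space, then*
$$(\mu+\nu)\|z-w\|^2-\mu\|x-w\|^2\le\nu\|z-y\|^2.\tag{6}$$

*Proof.* By the triangle inequality, the right side minus the left side is at least
$$\mu(\|x\|^2-\|z\|^2)+\nu(\|y\|^2-\|w\|^2)-2\big[\mu\|x\|\|w\|+\nu\|z\|\|y\|+(\mu+\nu)\|z\|\|w\|\big].$$
By the hypotheses, this is at least
$$(1+q)(1+\rho)\big[\rho(1-\rho)\|x\|^2+q(1-q)\|y\|^2-4q\rho\|x\|\|y\|\big],$$
and the last bracket is a perfect square. □

We turn to the tools for the lower bounds. Fix $N$. A *$q$-chain* is a tuple of vectors $(z_0,\dots,z_N;y,w)$ such that
$$\|z_{k+1}\|<q\|z_k\|\quad(0\le k<N),\qquad\|w\|<q\|y\|,\qquad y\notin\{z_0,\dots,z_{N-1}\}.$$

**Lemma 2.4.** *Let $(E,c)$ be one of $(\mathbb R,1)$, $(\ell_2^2,2)$, $(\ell_\infty^2,4)$, and let $q_N(c)<q\le1$. There is a finite family of $q$-chains in $E$ with the following property. Whenever $\sum a_k=1\ge\sum b_k$, some chain of the family violates*
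$$\sum_{k=0}^Na_k\|z_k-w\|^2\le\sum_{k=0}^Nb_k\|z_k-y\|^2.\tag{7}$$

*Proof.* It suffices to construct a random $q$-chain with finitely many values, and numbers $D'>D>0$, such that
$$\mathbb E\|z_k-y\|^2=D,\qquad\mathbb E\|z_k-w\|^2=D'\qquad(0\le k\le N).\tag{8}$$
Indeed, if all its values satisfied (7), taking expectations would give $D'\le D$. Put $t=q_N(c)$ and $\rho=t^N$, so that $(1-t)(1-\rho)=ct\rho$. The construction has three steps.

**Step (I): the endpoints for $c=1,2$.** We find a random quadruple $(x,z,y^0,w^0)$ of nonzero vectors with $\|z\|=\rho\|x\|$, $\|w^0\|=t\|y^0\|$ and
$$\mathbb E\|x-y^0\|^2=\mathbb E\|z-y^0\|^2=\mathbb E\|x-w^0\|^2=\mathbb E\|z-w^0\|^2=:D_0.$$

If $c=1$, then $t+\rho=1$. Take the quadruples
$$(1,-\rho,-1,t),\qquad(1,\rho,1,-t),\qquad(1,-\rho,1,t)$$
with probabilities $\frac14$, $\frac{1+\rho}4$, $\frac{1+t}4$. Then $|z-w^0|=1$ and $\mathbb E|x-y^0|^2=1$. Moreover,
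$$\mathbb E|x-w^0|^2=(1-t)^2+t(1+\rho)=1,\qquad\mathbb E|z-y^0|^2=(1-\rho)^2+\rho(1+t)=1.$$

If $c=2$, then $t=(1-\rho)/(1+\rho)$. Let $p=(p_1,p_2)$ be the unit vector $(1-\rho^2,2\rho)/(1+\rho^2)$, and take the single quadruple
$$x=(-1,0)-p,\quad z=(1,0)-p,\quad y^0=(0,-1)-p,\quad w^0=(0,1)-p.$$
The four distances are the sides of a square, so $D_0=2$. Also,
$$\frac{\|z\|^2}{\|x\|^2}=\frac{1-p_1}{1+p_1}=\rho^2,\qquad\frac{\|w^0\|^2}{\|y^0\|^2}=\frac{1-p_2}{1+p_2}=t^2.$$

**Step (II): the chain for $c=1,2$.** Set $z_0=x$ and $z_N=z$. For $0<k<N$, choose $\lambda_k\in(0,1)$ with $t^{2k}=\lambda_k+(1-\lambda_k)\rho^2$, and put $m_k=\lambda_kx+(1-\lambda_k)z$. Convexity of the squared norm gives $\|m_k\|\le t^k\|x\|$. Hence $m_k$ is a convex combination of two opposite vectors of norm $t^k\|x\|$.

Given the quadruple, choose $z_k$ at random from these two vectors, with mean $m_k$. For $v\in\{y^0,w^0\}$, the conditional expectation of $\|z_k-v\|^2$ is
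$$t^{2k}\|x\|^2-2\langle m_k,v\rangle+\|v\|^2=\lambda_k\|x-v\|^2+(1-\lambda_k)\|z-v\|^2.$$
Thus $\mathbb E\|z_k-v\|^2=D_0$ for all $k$.

Let $e$ be a fixed unit vector and $\sigma$ an independent uniform random sign. Put $y=y^0+\varepsilon\sigma e$ and $w=w^0+2\varepsilon\sigma e$. Then (8) holds with $D=D_0+\varepsilon^2$ and $D'=D_0+4\varepsilon^2$. A coincidence $y=z_k$ can occur for only finitely many $\varepsilon$. Since $t<q$, all values are $q$-chains when $\varepsilon>0$ is small.

**Step (III): the case $c=4$.** Put
$$h=\frac{1-\rho}{2t}=\frac{2\rho}{1-t},\qquad d=\frac{1+\rho}2=1-th=\rho+th=h-\rho.$$
Take $z_k=(t^k,\rho)$, $y=(th,h)$ and $w=(th,-th-\varepsilon)$. Their norms are $t^k$, $h$ and $th+\varepsilon$. Since $|t^k-th|\le d$, we have $\|z_k-y\|=d$ and $\|z_k-w\|=d+\varepsilon$ for all $k$. For small $\varepsilon>0$ this is a $q$-chain satisfying (8). □

**Lemma 2.5.** *Let $0<q<1$, and consider finitely many $q$-chains in a finite-dimensional normed space $E$ with closed unit ball $B_E$. The chains can be multiplied by positive factors so that they lie in $B_E$ and the following holds. Some polynomial mapping $S:E\to E$ satisfies $\|Sx\|\le q\|x\|$ on $B_E$, and satisfies $Sz_k=z_{k+1}$ $(k<N)$ and $Sy=w$ on every chain.*

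*Proof.* Within a chain, the points $z_0,\dots,z_{N-1},y$ are distinct and nonzero. Choose the factors successively so small that these points, collected from all chains, form a list $\xi_1,\dots,\xi_m$ of distinct points of $B_E$. Their prescribed images $\eta_j$ satisfy $\|\eta_j\|\le q'\|\xi_j\|$ for some $q'<q$.

By the Hahn–Banach theorem, there are linear operators $L_j$ with $L_j\xi_j=\eta_j$ and $\|L_j\|\le q'$. Choose continuous functions $\varphi_j:E\to[0,1]$ with disjoint supports and $\varphi_j(\xi_j)=1$. Then $L(x)=\sum_j\varphi_j(x)L_j$ has norm at most $q'$.

By the Weierstrass theorem, there are operator-valued polynomials $R_n\to L$ uniformly on $B_E$. Fix scalar polynomials $\ell_j$ with $\ell_j(\xi_i)=\delta_{ij}$, and put
$$Q_n(x)=R_n(x)+\sum_j\ell_j(x)\big(L_j-R_n(\xi_j)\big).$$
Then $Q_n(\xi_j)=L_j$ and $Q_n\to L$ uniformly on $B_E$. Take $Sx=Q_n(x)x$ with $n$ large. □

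For the equilibrium problems we use the standard hypotheses.

**Assumption 2.6.** *The set $C\subset H$ is nonempty, closed and convex, and $G:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:*

(a) *$G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;*

(b) *$\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;*

(c) *$G(x,\cdot)$ is convex and lower semicontinuous.*

**Lemma 2.7** (see [12]). *Under Assumption 2.6, for $r>0$ and $x\in H$ there is exactly one point $z=T_r^Gx\in C$ with $G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^G$ is firmly nonexpansive, and its fixed point set is $EP(G)$. If $r\le s$, then $\|x-T_r^Gx\|\le\|x-T_s^Gx\|$.*

*Proof.* All but the last assertion is in [12]. Put $u=x-T_r^Gx$ and $v=x-T_s^Gx$. Adding the two defining inequalities gives $\langle u-v,u/r-v/s\rangle\le0$. Hence $(\|u\|-\|v\|)(\|u\|/r-\|v\|/s)\le0$, which excludes $\|u\|>\|v\|$. □

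Finally, we recall the scheme of [1]. Write $M_n=\frac1n\sum_{k=0}^{n-1}S^k$. Starting from $x_1=x_0\in C_1$ and $D_1=C_1$, it computes
$$\begin{cases}u_n=T_{r_n}^{F_1}\big(x_n-\gamma A^*(I-T_{r_n}^{F_2})Ax_n\big),\\ v_n=(1-\beta_n)u_n+\beta_nM_nu_n,\\ y_n=(1-\alpha_n)u_n+\alpha_nM_nv_n,\\ D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\\ x_{n+1}=P_{D_{n+1}}x_0.\end{cases}\tag{9}$$

## 3. The main results

We begin with the exact thresholds. The positive statements require neither continuity of the mapping nor convexity of its domain.

**Theorem 3.1.** *Let $N\ge1$ and $0<q<1$.*

(a) *Let $H\ne\{0\}$ be a real Hilbert space. If $q\le q_N(c_H)$, every $q$-quasi-contraction of a subset of $H$ is $N$-generalized hybrid. If $q>q_N(c_H)$, some polynomial $q$-quasi-contraction of the closed unit ball of $H$ is not even normally $N$-generalized hybrid.*

(b) *If $q\le q_N(4)$, every $q$-quasi-contraction of a subset of any real normed space is $N$-generalized hybrid. If $q>q_N(4)$, some polynomial $q$-quasi-contraction of the closed unit ball of $\ell_\infty^2$ is not normally $N$-generalized hybrid.*

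*The conditions $q\le q_N(c)$ for $c=1,2,4$ read, respectively,*
$$q+q^N\le1,\qquad q+q^N+q^{N+1}\le1,\qquad q+q^N+3q^{N+1}\le1.$$

*Proof.* Let $c=c_H$ in (a) and $c=4$ in (b). The last assertion follows by expanding (3).

**Step (I): $q\le q_N(c)$.** Increasing $q$, we may assume that $q=q_N(c)$. Let $p$ be the fixed point of $S$, and put $\rho=q^N$. For $x,y$ in the domain, the points $z=S^Nx$ and $w=Sy$ satisfy
$$\|z-p\|\le\rho\|x-p\|,\qquad\|w-p\|\le q\|y-p\|.$$
In case (a), Lemma 2.2 with $K=\{p\}$ gives (5). In case (b), Lemma 2.3, after translating $p$ to the origin, gives (6). In both inequalities, the coefficients on each side sum to $q(1+\rho)$. Division by this number gives (1).

**Step (II): $q>q_N(c)$.** Apply Lemma 2.5 to the family of Lemma 2.4, obtaining a polynomial $q$-quasi-contraction $S$ of $B_E$. In case (a), identify $E$ with a subspace of $H$ and replace $S$ by $SP_E$.

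Suppose that (1) holds with $\sum a_k=1\ge\sum b_k$. Taking $x=z_0$ shows that every rescaled chain satisfies (7). By homogeneity, so does every original chain. This contradicts Lemma 2.4. □

**Corollary 3.2.** *Let $H\ne\{0\}$ be a real Hilbert space. For each $N\ge2$, some polynomial self-mapping of its closed unit ball has order exactly $N$ and is not normally $(N-1)$-generalized hybrid. The largest order of a $q$-quasi-contraction in $H$ is*
$$\left\lceil\frac{\log\big(1+c_Hq/(1-q)\big)}{\log(1/q)}\right\rceil.\tag{10}$$

*Proof.* For the first assertion, use Theorem 3.1(a) with $q=q_N(c_H)>q_{N-1}(c_H)$. For the second, note that $q\le q_N(c)$ is equivalent to $q^{-N}\ge1+cq/(1-q)$. □

A quasi-contraction has only one fixed point. We now allow larger fixed point sets.

**Theorem 3.3.** *Let $S$ be a $q$-Fejér mapping in a real Hilbert space $H\neq\{0\}$.*

(a) *Suppose that $N=1$ or that $F(S)$ is an affine subspace. If $q\le q_N(c_H)$, then $S$ is $N$-generalized hybrid. This bound on $q$ is sharp.*

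(b) *For an arbitrary fixed point set, $S$ is $N$-generalized hybrid with*
$$N=\left\lceil\frac1\delta\right\rceil+\left\lceil\frac{\log(56/\delta)}{\log(1/q)}\right\rceil,\qquad\delta=1-q^2.\tag{11}$$

(c) *As $q\to1$, the largest order of a $q$-Fejér mapping in $H$ is*
$$\frac1{1-q}\Big(\log\frac1{1-q}+O(1)\Big).$$

*Proof.* Put $K=F(S)$. Taking $p=P_Kx$ in (2) gives $d(Sx,K)\le q\,d(x,K)$.

**Step (I): proof of (a).** We may assume that $q=q_N(c_H)$. By Lemma 2.2, it suffices to verify (4) for $\rho=q^N$, $z=S^Nx$ and $w=Sy$. The second inequality is (2), and so is the first when $N=1$.

Suppose that $K$ is affine. The affine function $p\mapsto\|x-p\|^2-\|Sx-p\|^2$ is nonnegative on $K$, hence constant there. Thus $x-Sx$ is orthogonal to $K-K$, so $P_KSx=P_Kx$ for every $x$. For $p\in K$, the Pythagorean theorem gives
$$\|x-p\|^2-\|S^Nx-p\|^2=d(x,K)^2-d(S^Nx,K)^2\ge(1-\rho^2)\,d(x,K)^2.$$
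Sharpness follows from Theorem 3.1(a).

**Step (II): proof of (b).** Let $m=\lceil1/\delta\rceil$ and $\tau=\delta^2/(64m)$. By (11), $N>m$ and $q^{N-m}\le\delta/56$. Choose
$$a_N=1,\qquad b_k=\tau(2k+1)\quad(0\le k<m),\qquad b_N=1-\tau m^2,$$
and let all other coefficients be zero. Then $\sum a_k=\sum b_k=1$.

Fix $x,y$, and write $z_k=S^kx$, $d_k=d(z_k,K)$ and $s=d(y,K)$. Quasi-nonexpansiveness with respect to $P_Kz_k$ and $P_Ky$ gives $\|z_k-z_N\|\le2d_k$ for $k\le N$, and $\|y-Sy\|\le2s$.

A function $v\mapsto\|u-v\|^2-\|u'-v\|^2$ has Lipschitz constant $2\|u-u'\|$. For $(u,u')=(z_k,z_N)$, compare its values at $y$ and $P_Ky$. For $(u,u')=(y,Sy)$, compare its values at $z_N$ and $P_Kz_N$. Together with (2), this yields
$$\|z_k-y\|^2-\|z_N-y\|^2\ge\delta\sum_{j=k}^{N-1}d_j^2-4d_ks,\tag{12}$$
$$\|z_N-y\|^2-\|z_N-Sy\|^2\ge\delta s^2-4d_Ns.\tag{13}$$

Define $R\ge0$ by $R^2=\tau\sum_{j<m}(j+1)^2d_j^2$. Multiply (12) by $b_k$, sum over $k<m$, and add (13). Since $\sum_{k\le j}b_k=\tau(j+1)^2$ for $j<m$, we obtain
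$$\sum_{k=0}^Nb_k\|z_k-y\|^2-\|z_N-Sy\|^2\ge\delta R^2+\delta s^2-4s\Big(\sum_{k<m}b_kd_k+d_N\Big).\tag{14}$$
By the Cauchy–Schwarz inequality,
$$\sum_{k<m}b_kd_k\le2\sqrt{\tau m}\,R=\frac{\delta R}4.$$
Also $R^2\ge\tau m^3d_m^2/3\ge d_m^2/192$, so $d_m\le14R$ and
$$d_N\le q^{N-m}d_m\le\frac{\delta R}4.$$
Hence the right side of (14) is at least $\delta(R-s)^2\ge0$, which proves (1).

**Step (III): proof of (c).** The largest order lies between (10) and (11). Since $1/\log(1/q)=1/(1-q)+O(1)$, both have the stated expansion. □

For $N\ge2$ and arbitrary fixed point sets, we do not determine the exact threshold.

We return to the scheme (9). By Corollary 3.2, each increase of $N$ in the next theorem properly enlarges the class of mappings covered. For quasi-nonexpansive mappings with $I-S$ closed at zero, which include the continuous and the $q$-Fejér ones, convergence of the plain shrinking projection method is known from [13]. Mappings of finite order need not have this closedness property.

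**Theorem 3.4.** *Let $F_1,F_2$ satisfy Assumption 2.6, let $S:C_1\to C_1$ have finite order, and suppose that $\Theta\ne\emptyset$. Assume that $0<\alpha\le\alpha_n,\beta_n\le\beta<1$, $r_n\ge r>0$, $\gamma>0$ and $\gamma\|A\|^2<1$. Then the sequence (9) converges strongly to $P_\Theta x_0$.*

*Proof.* We follow the argument of [1].

**Step (I): convergence to a point of $\Omega$.** Taking $x\in F(S)$ in (1) shows that $S$ is quasi-nonexpansive. In particular, $\Theta$ is closed and convex. Let $p\in\Theta$, $e_n=(I-T_{r_n}^{F_2})Ax_n$ and $w_n=x_n-\gamma A^*e_n$. Firm nonexpansiveness of the resolvents gives
$$\|w_n-p\|^2\le\|x_n-p\|^2-\gamma\|e_n\|^2,\qquad\|u_n-p\|^2\le\|w_n-p\|^2-\|u_n-w_n\|^2.$$
Since $\|M_nv-p\|\le\|v-p\|$ for $v\in C_1$, expanding the convex combinations in (9) yields
$$\|y_n-p\|^2\le\|x_n-p\|^2-\gamma\|e_n\|^2-\|u_n-w_n\|^2-\alpha_n\beta_n(1-\beta_n)\|u_n-M_nu_n\|^2.\tag{15}$$
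Thus the closed convex sets $D_n$ contain $\Theta$, and $\|x_n-x_0\|\le d(x_0,\Theta)$. For $m\ge n$,
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2,$$
so $x_n$ converges to some $x^*\in C_1$. Since $x_{n+1}\in D_{n+1}$, also $y_n\to x^*$. By (15), $e_n\to0$, and $w_n$, $u_n$ and $M_nu_n$ all tend to $x^*$. Lemma 2.7 gives $w_n-T_r^{F_1}w_n\to0$ and $Ax_n-T_r^{F_2}Ax_n\to0$. Hence $x^*\in\Omega$.

**Step (II): $x^*\in F(S)$.** Apply (1) with $x=S^ju_n$ and $y=x^*$, and average over $0\le j<n$. The points $S^ju_n$ are bounded uniformly in $j$ and $n$. Shifting $j$ by $k\le N$ therefore changes each average by $O(1/n)$. Since $v\mapsto\|v-Sx^*\|^2-\|v-x^*\|^2$ is affine, we get
$$\|M_nu_n-Sx^*\|^2\le\|M_nu_n-x^*\|^2+O(1/n).$$
Thus $Sx^*=x^*$. As $\|x^*-x_0\|\le d(x_0,\Theta)$, we conclude that $x^*=P_\Theta x_0$. □

The scheme uses exact orbits of growing length. We now show that exact orbits cannot be dispensed with.

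Let $C=[0,1]^2$, with the Euclidean norm. A *method of depth $m$* is a deterministic rule that works as follows. At step $n$, using only earlier answers, it selects $\xi_n\in C$ and a tolerance $\varepsilon_n>0$. It receives points $\eta_{n,1},\dots,\eta_{n,m}\in C\cap\mathbb Q^2$ with $\|\eta_{n,k}-S^k\xi_n\|\le\varepsilon_n$, and then outputs a point $x_n$. The method *solves* a mapping $S$ with a unique fixed point $p$ if $x_n\to p$ for all admissible answers.

**Theorem 3.5.** *Let $m,N\ge1$. Some method of depth $m$ solves every $N$-generalized hybrid self-mapping of $[0,1]^2$ with a unique fixed point if and only if $m\ge N$.*

*Proof.* **Step (I): $m<N$.** Fix a method. There are only countably many finite lists of answers. Hence the set $U$ of first coordinates of all points that the method can ever select is countable. Choose $t\in(0,1)$ outside the $\mathbb Q$-linear span of $U$. Put $h(u)=(u+t)/2$ and $U_k=h^k(U)$. Since
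$$h^k(u)=2^{-k}u+(1-2^{-k})t,$$
the sets $U_k$ are pairwise disjoint and do not contain $t$.

For $i\in\{0,1\}$, let $p_i=(t,i)$ and
$$S_i(u,v)=\begin{cases}(h(u),v),&u\in U_0\cup\dots\cup U_{m-1},\\ p_i,&\text{otherwise.}\end{cases}$$
Then $S_ip_i=p_i$, $\|S_ix-p_i\|\le\|x-p_i\|$, and $S_i^{m+1}\equiv p_i$. So $p_i$ is the only fixed point, and (1) holds with $a_N=b_N=1$ and all other coefficients zero.

At every point $\xi$ that the method can select, $S_0^k\xi=S_1^k\xi$ for $k\le m$. The same answers are therefore admissible for both mappings, and the resulting outputs cannot converge to both $p_0$ and $p_1$.

**Step (II): $m\ge N$.** Let $\{\xi_n\}$ be dense in $C$, take $\varepsilon_n=1/n$, and put $\sigma_n=1/n+\max_{1\le k\le N}\|\eta_{n,k}-\xi_n\|$. Since $S$ is quasi-nonexpansive,
$$\max_{1\le k\le N}\|S^k\xi_n-\xi_n\|\le\sigma_n\le2/n+2\|\xi_n-p\|.$$
In particular, $\inf_n\sigma_n=0$. Output $x_n=\xi_j$, where $j\le n$ is the first index minimizing $\sigma_j$. Then $S^kx_n-x_n\to0$ for $k\le N$.

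We finish with the usual limiting argument for these classes (compare [6, 7]). If a subsequence of $\{x_n\}$ tends to $z$, then (1) with $x=x_n$ and $y=z$ gives $\|z-Sz\|^2\le0$ in the limit. By compactness, $x_n\to p$. □

Take $C_1=C_2=[0,1]^2$, $A=I$ and $F_1=F_2=0$. If every value of $S$ in (9) is rounded to a rational point within a positive tolerance, the result is a method of depth one. Consequently, [1, Theorem 3.2] has no version that permits such errors, however fast the tolerances decrease. No change of deterministic algorithm repairs this.

## 4. Numerical Example

Table 1 lists the thresholds of Theorem 3.1, rounded to three decimals.

**Table 1.** The largest $q$ for which all $q$-quasi-contractions are $N$-generalized hybrid.

| $N$ | real line | Hilbert space, $\dim\ge2$ | all normed spaces |
|---|---|---|---|
| 1 | 0.500 | 0.414 | 0.333 |
| 2 | 0.618 | 0.544 | 0.469 |
| 3 | 0.682 | 0.618 | 0.552 |
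| 4 | 0.724 | 0.668 | 0.610 |

On the line, a classical family of mappings is extremal for every $N$.

**Example 4.1.** *Let $0<q\le1$, and let $\varphi:[-1,1]\to[0,q]$ be continuous with $\varphi(0)=q$. Define $S:[-1,1]\to[-1,1]$ by*
$$Sx=\varphi(x)\,x\sin\frac1x\quad(x\ne0),\qquad S0=0.$$
*Then $S$ is $N$-generalized hybrid if and only if $q+q^N\le1$.*

*Proof.* Sufficiency follows from Theorem 3.1. Conversely, suppose that (1) holds. The mappings $S_\lambda u=S(\lambda u)/\lambda$, for $\lambda>0$, satisfy (1) with the same coefficients.

Let $|v|<q|u|$, and take $\eta>0$ with $|v|+\eta<q(|u|-\eta)$. For small $\lambda$, the function $s\mapsto\sin(1/(\lambda s))$ takes both values $\pm1$ on $[u-\eta,u+\eta]$. Also $\varphi(\lambda s)\to q$ uniformly on this interval as $\lambda\to0$. By the intermediate value theorem,
$$S_\lambda([u-\eta,u+\eta])\supset[v-\eta,v+\eta]$$
for all small $\lambda$.

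Apply this to the pairs $(z_k,z_{k+1})$ and $(y,w)$ of a $q$-chain, with common small $\eta$ and $\lambda$. Choosing preimages backwards, we find $\xi,\zeta$ with
$$|S_\lambda^k\xi-z_k|\le\eta\quad(0\le k\le N),\qquad|\zeta-y|\le\eta,\qquad S_\lambda\zeta=w.$$
Letting $\eta\to0$ in (1) shows that every $q$-chain satisfies (7). By Lemma 2.4, $q\le q_N(1)$. □

Three cases are worth recording.

1. Dotson's mapping $\frac12x\sin\frac1x$ [9] is generalized hybrid, and $\frac12$ is the largest factor with this property.
2. The mapping $\frac23x\sin\frac1x$, a standard example of a demicontractive mapping (see [14]), has order exactly three, because $\frac23+\frac49>1>\frac23+\frac8{27}$. It is covered by Theorem 3.4 and not by [1, Theorem 3.2].
3. For $\varepsilon>0$, the mapping $Sx=(1-|x|^\varepsilon)x\sin\frac1x$ satisfies $|Sx|^2\le|x|^2-|x|^{2+\varepsilon}$ and has infinite order. Thus the finiteness of the order in Theorem 3.3(b) fails if the exponent of $d(x,F(S))$ in (2) is increased.

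Finally, the hypothesis on $S$ in Theorem 3.4 cannot be weakened to quasi-nonexpansiveness.

**Example 4.2.** Let $C_1=C_2=[0,1]$, $A=I$, $F_1=F_2=0$ and $x_0=1$. Put $Sx=(2x+1)/4$ for $x>\frac12$ and $Sx=0$ otherwise. Then $S$ is quasi-nonexpansive and $\Theta=\{0\}$. By induction, the scheme (9) gives $\frac12<y_n\le x_n$ and $x_{n+1}=(x_n+y_n)/2>\frac12$. Hence $\{x_n\}$ does not converge to a point of $\Theta$.
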